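# How Far Does the Blessing of Dimensionality Go? Optimal Estimation of the Common Index in a Dynamic Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic covariance structure of Guo, Box and Zhang, the intercepts and factor loadings of $p$ assets are unknown functions of one linear index of the lagged factors. A large $p$ allows this index to be estimated from $n$ periods faster than $n^{-1/2}$. We determine how far the gain goes.

The functions are assumed to be Hölder of order $s>1$ and to vary non-negligibly on average. The factors, at least two, form a Markov chain on a known convex body with a positive Lipschitz transition density. The errors are independent of the factors and are cross-sectionally uncorrelated martingale differences with bounded fourth moments.

A determinant-weighted least squares estimator then attains the rate $(np)^{-1/2}+n^{-s-1/2}$ for every $p$, and this rate is minimax for Gaussian errors. The second term remains when there is no noise, and in any fixed neighbourhood of any loading matrix that meets the assumptions with a margin. For standard Gaussian errors, uniformly efficient estimation is possible if and only if $p=o(n^{2s})$. With three derivatives this range is $p=o(n^6)$, whereas the earlier expansion covers at most $p=o(n^{1/2})$.

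**SHORT TITLE**: Limits of the Blessing of Dimensionality.

## 1 Introduction

Factor models make large covariance matrices estimable by reducing them to a few loadings per asset (Fan, Fan and Lv, 2008). To let such a matrix respond to market conditions, Guo, Box and Zhang (2017) made the loadings depend on the previous period's factors:

$$Y_t=\mathbf g(X_{t-1}^\top\beta)+\Phi(X_{t-1}^\top\beta)X_t+\epsilon_t,\qquad \|\beta\|=1,\quad \beta_1>0 .$$

Here $Y_t\in\mathbb R^p$ contains the returns, $X_t\in\mathbb R^q$ the observed factors, and $\epsilon_t$ has GARCH components. Put $d=q+1$, $D_t=(1,X_t^\top)^\top$, $G=(\mathbf g,\Phi)$ and $Z_t=X_{t-1}^\top\beta$. The model becomes

$$Y_t=G(Z_t)D_t+\epsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$

Each new asset brings $d$ unknown functions, but it also brings information about $\beta$. Guo, Box and Zhang observed in their Remark 1 that $\beta$ can therefore be estimated faster than $n^{-1/2}$, a blessing of high dimensionality. Their expansion has a leading term of order $(np)^{-1/2}$ and a remainder bound of order $h^3+\log n/(nh)$, where $h$ is a bandwidth. This bound is never below $n^{-3/4}$, so it identifies the rate only when $p=o(n^{1/2})$.

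All assets share the same $n$ values of the factors. It is therefore natural to ask whether more assets always help and, if not, where the help ends. Under the conditions of Appendix A, with $s$-smooth loadings and Gaussian errors, we show that the minimax rate is

$$r_n=(np)^{-1/2}+n^{-s-1/2}, \tag{1.2}$$

with no logarithmic factor and no restriction on $p$. The blessing operates in full up to $p\asymp n^{2s}$ and then stops. The same threshold decides whether the semiparametric efficiency bound is attainable.

The second term has a simple interpretation. Neighbouring values of the index are about $1/n$ apart, and at that scale the loadings can fluctuate by $n^{-s}$. Fluctuations shared by many assets do not average out across assets. They do average out over the $n$ periods, which gives the further factor $n^{-1/2}$.

For a single response, root-$n$ estimation of an index is classical; see Härdle, Hall and Ichimura (1993), Xia and Li (1999) and Fan, Yao and Cai (2003). Chen, Gao and Li (2013) obtained limit distributions for a common index in panels with heterogeneous links and unit-specific covariates. Lian, Qiao and Zhang (2021) and Ke, Lian and Zhang (2022) studied related models with homogeneity structures. Kohler and Krzyżak (2013) gave rates for recovering a function from noiseless data at random points. We know of no published lower bound for $\beta$ in (1.1), and of no rate valid for all $p$.

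The proofs rest on two constructions.

- **Upper bound.** We use a local least squares criterion of the kind introduced by Xia, Tong, Li and Zhu (2002), on cells that contain boundedly many observations on average. Dobriban, Mukherjee, Robins and Wang (2026) use such cells for variance estimation. Least squares on them has an own-observation bias of the type discussed by Newey and Robins (2018). We remove it by weighting each cell with its Gram determinant. The debiasing property of determinants is known from volume sampling and determinantal averaging (Dereziński and Warmuth, 2018; Dereziński and Mahoney, 2019).
- **Lower bound.** We use a van Trees argument (Gill and Levit, 1995) in which a change of $\beta$ is absorbed exactly by a change of $G$. The difficulty is to show that tight clusters of index values carry little information. We do this with matrix polynomials built from rank-one factors, as in Potapov (1955) and Beckermann and Labahn (1994), and a negative moment bound for them.

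Section 2 defines the estimator, Section 3 discusses its tuning, and Section 4 states the results. The conditions and proofs are in the appendices. The paper is theoretical and makes no claim about finite-sample performance.

## 2 Estimation procedure

A dot denotes a derivative. Let $\mathcal X$ be the state space of the factors, and $\mathcal X_\eta$ the set of its points at distance at least $\eta$ from its complement. Put $\kappa=\min(s-1,1)$. Fix a small $\eta\in(0,1/2)$, a number $\lambda\ge1$, and integers $m\ge s$ and $\ell\ge5q(s+1)/\kappa^2$.

Divide the first $\lfloor\eta n\rfloor$ periods into $\ell+1$ consecutive blocks of equal length, up to rounding. The remaining periods form a last block. Discard the first period of each block. We write $N$ for the size of the block in use. Singular matrices are inverted in the Moore–Penrose sense, and $1/0$ is read as $0$.

### 2.1 Initial estimation

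Define

$$\Theta_i(x)=\frac{\partial G(x^\top\beta)}{\partial x_i}=\beta_i\dot G(x^\top\beta),\qquad Q(x)=f(x)E(D_tD_t^\top\mid X_{t-1}=x),$$

where $f$ is the density of $X_t$. Cover $\mathcal X_\eta$ by grid cubes of side $\tau=n^{-1/(4q)}$.

For a cube with centre $x_c$, take the periods of the first block with $X_{t-1}$ in the cube. Regress $Y_t$ on $D_t\otimes(1,(X_{t-1}-x_c)^\top/\tau)^\top$. On that cube, let $\hat\Theta_i$ be the $i$th matrix of slopes divided by $\tau$, and let $\hat Q=(N\tau^q)^{-1}\sum D_tD_t^\top$.

The initial estimator $b_0$ is the leading unit eigenvector, with nonnegative first component, of the matrix with entries

$$p^{-1}\int_{\mathcal X_\eta}\operatorname{tr}\{\hat\Theta_i(x)^\top\hat\Theta_l(x)\}\,dx,\qquad 1\le i,l\le q. \tag{2.1}$$

### 2.2 Estimation of $\beta$

Given a current unit vector $b$, we update it using the next block. Let the columns of $B$ be an orthonormal basis of $b^\perp$, and put $h=\lambda/n$. Define slices and cells by

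$$\mathcal S_j=\{x\in\mathcal X_\eta:x^\top b=jh\},\qquad \mathcal C_j=\{x+uhb:\ x\in\mathcal S_j,\ 0\le u<1\}.$$

Keep only those integers $j$ for which $\mathcal S_j$ has $(q-1)$-dimensional volume at least $\eta$.

Let $\hat A_j$ be $\sum_ib_i\hat\Theta_i$ evaluated at the centroid of $\mathcal S_j$, where $b_i$ is the $i$th component of $b$. Truncate its entries to $[-L,L]$, with $L$ from Assumption A3. Write $t\sim j$ when $t$ is in the block and $X_{t-1}\in\mathcal C_j$. For such $t$ put

$$u_t=X_{t-1}^\top b/h-j,\qquad \psi_t=D_t\otimes(1,u_t,\dots,u_t^{m-1})^\top,\qquad J_t=\hat A_jD_tX_{t-1}^\top B .$$

The vector $\psi_t$ has dimension $K=dm$. The Gram matrix of the cell, and the value predicted for it by the initial estimates, are

$$\hat\Gamma_j=\frac1{Nh}\sum_{t\sim j}\psi_t\psi_t^\top,\qquad \tilde\Gamma_j=\Big(\int_{\mathcal S_j}\hat Q\Big)\otimes\Big(\frac1{i+l-1}\Big)_{i,l\le m}.$$

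We minimise over $\theta\in\mathbb R^{q-1}$ the criterion

$$\sum_j\frac{\det\hat\Gamma_j}{\det\tilde\Gamma_j}\ \min_{\Xi\in\mathbb R^{p\times K}}\sum_{t\sim j}\|Y_t-\Xi\psi_t-J_t\theta\|^2 .$$

The solution is explicit. Let $J_t^\perp$ be the residual from regressing each entry of $J_t$ on $\psi_t$ within its cell. Put $a_t=(\det\hat\Gamma_j/\det\tilde\Gamma_j)J_t^\perp$ for $t\sim j$, and $a_t=J_t=0$ outside the cells. Then

$$\hat\theta=\hat V^{-1}\frac1{Np}\sum_ta_t^\top Y_t,\qquad \hat V=\frac1{Np}\sum_ta_t^\top J_t. \tag{2.2}$$

The updated vector is $(b+B\hat\theta)/\|b+B\hat\theta\|$. Starting from $b_0$, we make one update on each of the remaining $\ell+1$ blocks and call the result $\hat\beta$.

## 3 Bandwidth selection

The bandwidth $h=\lambda/n$ depends on neither $p$, $s$ nor the noise level, and every fixed $\lambda\ge1$ gives the optimal rate. It is far too small for consistent estimation of an individual loading from noisy data. Its purpose is to eliminate the loadings from the criterion.

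The smoothness enters only through the lower bounds on $m$ and $\ell$. One estimator therefore serves all $s$ in a given compact subset of $(1,\infty)$. Taking $\eta$ small and $\lambda$ large brings the variance close to the efficiency bound in the range of $p$ identified below.

## 4 Asymptotic properties

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the Moore–Penrose inverse. The symbols $O_P$ and $o_P$ refer to $n\to\infty$. They are uniform over all $p\ge1$ and all models that satisfy Appendix A with given $\mathcal X$ and given constants.

For $w\in\mathbb R^q$ let

$$M_w(z)=E(X_{t-1}^\top w\,D_tD_t^\top\mid Z_t=z)\,\{E(D_tD_t^\top\mid Z_t=z)\}^{-1}.$$

Define the $p\times q$ matrix $H_t$ by

$$H_tw=\dot G(Z_t)\{X_{t-1}^\top w\,I_d-M_w(Z_t)\}D_t .$$

Its entries are those of $\dot G(Z_t)D_tX_{t-1}^\top$, less their projections on the variables of the form $\nu(Z_t)^\top D_t$. Thus $H_t^\top\epsilon_t$ is the efficient score for standard Gaussian errors. Put

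$$V=p^{-1}E(H_t^\top H_t),\qquad U_n=\frac1{np}\sum_{t=1}^nH_t^\top\epsilon_t .$$

**Theorem 1.** *Under Assumptions A1–A4 the following hold.*

*(I) For every sufficiently small fixed $\eta$ and every fixed $\lambda\ge1$,*

$$\|\hat\beta-\beta\|=O_P\{(np)^{-1/2}+n^{-s-1/2}\}.$$

*(II) For every $\varepsilon>0$ there are $\eta,\lambda,C$ and $n_0$ such that, for all $n\ge n_0$ and all $p$,*

$$P\left\{\|\hat\beta-\beta-V^+U_n\|>\varepsilon(np)^{-1/2}+Cn^{-s-1/2}\right\}\le\varepsilon .$$

**Remark 1.** Guo, Box and Zhang assume three derivatives. In that case $n^{-7/2}$ takes the place of their remainder bound, which is at least $n^{-3/4}$. The two sets of assumptions are not nested. We ask more of the factor chain, and less of the errors, the smoothness and $p$. Our bounds hold in probability, while theirs have polynomially small failure probability.

The lower bound is local. Fix a factor law satisfying A1, a unit vector $\beta^0$ and $\varepsilon>0$. For each $p$, take any $G^0$ such that $(\beta^0,G^0)$ satisfies A3 and A4 with $L/2$ and $2c_0$ in place of $L$ and $c_0$. Let $\mathcal N$ be the set of pairs $(\beta,G)$ satisfying A3 and A4 for which $\|\beta-\beta^0\|\le\varepsilon$ and all entries of $G-G^0$ and $\dot G-\dot G^0$ are uniformly bounded by $\varepsilon$.

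**Theorem 2.** *In this setting there is $c>0$ such that the following hold for all large $n$, all $p$ and every estimator $\tilde\beta$, even one that knows the laws of the factors and errors.*

*(I) For every error law satisfying A2, including $\epsilon_t\equiv0$,*

$$\sup_{\mathcal N}P\{\|\tilde\beta-\beta\|\ge cn^{-s-1/2}\}\ge c .$$

*(II) If the errors $\epsilon_{kt}$ are independent $N(0,1)$, then*

$$\sup_{\mathcal N}P\{\|\tilde\beta-\beta\|\ge cr_n\}\ge c .$$

**Remark 2.** Saturation is thus not confined to a special configuration of loadings. It occurs near every such $G^0$, however much its rows differ. The factor structure is used in an essential way: the proof needs $\int_0^1x^{-2/d}dx<\infty$, which holds because $d=q+1\ge3$.

Call $\tilde\beta$ *efficient* on a set of models if the bounded Lipschitz distance between the law of $\sqrt{np}\,(\tilde\beta-\beta)$ and $N(0,V^+)$ tends to zero uniformly on that set.

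**Theorem 3.** *Let the errors be independent $N(0,1)$, and let $p=p_n$.*

*(I) If $p=o(n^{2s})$, there are sequences $\eta_n,\lambda_n$ for which $\hat\beta$ is efficient on the set of all models satisfying A1, A3 and A4.*

*(II) If $p/n^{2s}$ does not tend to zero, no estimator is efficient on any set $\mathcal N$ as above.*

## APPENDIX

### Appendix A: Regularity conditions

The observations are $X_0,\dots,X_n$ and $Y_1,\dots,Y_n$. The numbers $q\ge2$, $s>1$ and $L,c_0,C_0>0$ are fixed.

**Assumption A1.** $\{X_t\}$ is a stationary Markov chain on a known compact convex set $\mathcal X\subset\mathbb R^q$ with nonempty interior. Its transition density satisfies $C_0^{-1}\le f(x'|x)\le C_0$ and is $C_0$-Lipschitz on $\mathcal X^2$.

**Assumption A2.** $\{\epsilon_t\}$ is independent of $\{X_t\}$. Given its own past, $\epsilon_t$ has mean zero and a diagonal covariance matrix. Also $E\epsilon_{kt}^4\le C_0$ for all $k$ and $t$.

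**Assumption A3.** Let $R=\max_{x\in\mathcal X}\|x\|$. On $[-R,R]$, each entry of $G$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$. The last of these derivatives is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption A4.** $\|\beta\|=1$, $\beta_1\ge c_0$ and $p^{-1}E\|\dot G(Z_t)\|_F^2\ge c_0$.

A2 covers GARCH errors with uniformly bounded fourth moments. A4 fixes the sign of $\beta$ and requires the loadings to be dynamic on average. By A1, $f$ and $Q$ are Lipschitz and $cI\preceq Q\preceq CI$. Throughout, the constants $c$ and $C$ do not depend on $n$ or $p$.

### Appendix B: Proof of Theorem 1

Constants may depend on $\eta$ and $\lambda$, except in Lemma B.2, in bounds that display their dependence on $\eta$, and in the proof of part (II).

Consider a block $\{t_0+2,\dots,t_0+N+1\}$. Let $E_0$ denote expectation given all the errors and $X_0,\dots,X_{t_0}$. Under this conditioning the cells and all earlier estimates are fixed. Put $\xi_t=(X_{t-1},X_t)$. For a function $\phi$, let $\bar\phi$ be its mean when its arguments are independent stationary copies of $\xi_t$.

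**Lemma B.1.** *Under A1 and A2 the following hold.*

*(i) The count $N_j=\#\{t:t\sim j\}$ satisfies $E_0N_j^r\le C_r(1+Nh)^r$ for each integer $r\ge1$.*

*(ii) If $|\phi|\le1$ and $\phi(\xi_t)$ vanishes unless $X_{t-1}$ lies in a given set of volume $v$, then $E_0\{\sum_t\phi(\xi_t)-N\bar\phi\}^2\le CNv$.*

*(iii) Let $\phi$ be a symmetric function of $K+1$ arguments with $|\phi|\le1$. Suppose it vanishes unless the first components of all its arguments lie in one cell. Then*

$$E_0\Big\{\sum_{|S|=K+1}\phi(\xi_S)-\binom N{K+1}\bar\phi\Big\}^2\le Cn,$$

*where $S$ runs over subsets of the block. The constants in (i) and (ii) do not depend on $\eta$ or $\lambda$.*

**Proof of Lemma B.1.** The joint density of the chain at $r$ distinct times after $t_0$ is at most $C_0^r$. Hence the $r$th factorial moment of $N_j$ is at most $(CNh)^r$, which gives (i). Likewise, $r$ given periods share a cell with probability at most $Ch^{r-1}$.

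By Doeblin's condition and the upper bound in A1, the $r$-step transition density is uniformly within $C\rho^r$ of $f$, for some $\rho<1$. In (ii) this gives

$$|E_0\{\phi(\xi_t)-\bar\phi\}\{\phi(\xi_{t'})-\bar\phi\}|\le Cv\rho^{|t-t'|},$$

and we sum over $t$ and $t'$.

For (iii), let $g(S)$ be the smallest gap in $S\cup\{t_0\}$. When $g(S)\ge2$, the density of $\xi_S$ is within $C\rho^{g(S)}$ of the product of stationary densities. So for disjoint $S$ and $S'$,

$$|E_0\phi(\xi_S)-\bar\phi|\le C\rho^{g(S)}h^K,\qquad |E_0\phi(\xi_S)\phi(\xi_{S'})-\bar\phi^2|\le C\rho^{g(S\cup S')}h^{2K}.$$

When the gap is one, the same bounds follow from the density bound above.

Since $\sum_{|S|=r}\rho^{g(S)}\le Cn^{r-1}$ and $h\asymp1/n$, the two errors sum to $O(1)$ and $O(n)$ respectively. Intersecting pairs with $|S\cup S'|=r$ contribute $O(n^rh^{r-1})=O(n)$ to the second moment. Their number times $\bar\phi^2$ is also $O(n)$.

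Write $\Sigma=\binom N{K+1}\bar\phi$, which is $O(n)$. The sum in (iii) has mean $\Sigma+O(1)$ and second moment $\Sigma^2+O(n)$, and (iii) follows. ∎

For a subset $\mathcal S\subset\mathcal X$ of a hyperplane, of positive volume, put

$$M_w(\mathcal S)=\int_{\mathcal S}x^\top w\,Q(x)\,dx\,\Big(\int_{\mathcal S}Q\Big)^{-1}.$$

Its norm is at most $C\|w\|$. It equals $M_w(z)$ when $\mathcal S=\{x\in\mathcal X:x^\top\beta=z\}$.

**Lemma B.2.** *Under A1, A3 and A4 the following hold.*

*(i) If $\mathcal S$ has volume at least $\eta$, $w$ is a unit vector parallel to it, and $A\in\mathbb R^d$, then*

$$\min_{\nu\in\mathbb R^d}\int_{\mathcal S}(x^\top w\,A-\nu)^\top Q(x)(x^\top w\,A-\nu)\,dx\ge c\eta^3\|A\|^2 .$$

*(ii) Let $\mathcal S$ be the slice of $\mathcal X$ through $x\in\mathcal X_\delta$ normal to $\beta$. Let $\mathcal S'$ be a slice of $\mathcal X_\eta$, $\eta\ge0$, of positive volume, through $x'$ and normal to $b$. With $\iota=\eta+\|x-x'\|+\|b-\beta\|$,*

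$$\|M_w(\mathcal S)-M_w(\mathcal S')\|\le C\|w\|\iota/\delta .$$

*(iii) $V\beta=0$, and the other eigenvalues of $V$ lie in $[c,C]$. Both $V$ and $V^+$ are continuous in $\beta$ and in the entrywise supremum norm of $\dot G$, uniformly in $p$ and over the model.*

**Proof of Lemma B.2.** (i) For a small enough $c$, any strip $|x^\top w-z|\le c\eta$ contains at most half the volume of $\mathcal S$. Now use $Q\succeq cI$.

(ii) We may assume that $\iota/\delta$ is small. There is a rigid motion that takes $x$ to $x'$ and the first hyperplane to the second, such that it and its inverse move points of $\mathcal X$ by at most $C\iota$.

The distance to the complement of $\mathcal X$ is concave on $\mathcal X$, and it is at least $\delta/2$ at $x$ and $x'$. Shrink either slice towards its point $x$ or $x'$ by the factor $1-C'\iota/\delta$, with $C'$ large. The motion, or its inverse, then carries it into the other slice. The aligned slices therefore differ by a fraction $O(\iota/\delta)$ of their volume. Since $Q$ is Lipschitz and $cI\preceq Q\preceq CI$, the claim follows.

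(iii) We have $H_t\beta=0$, and the entries of $H_t$ are bounded. Take a unit vector $w\perp\beta$, apply (i) to each row of $\dot G(z)$, and integrate over $z$. Slices of volume below $\eta$ have total probability at most $C\eta$. Hence $w^\top Vw\ge c\eta^3(c_0-C\eta)$, which is positive for a suitable $\eta$. Continuity follows from (ii) with $\eta=0$, the bound $P(X_t\notin\mathcal X_\delta)\le C\delta$, and the identity $V^+=(V+\beta\beta^\top)^{-1}-\beta\beta^\top$. ∎

Put $\delta_n=n^{-\kappa/(5q)}$.

**Lemma B.3.** *Under A1–A4 and for small $\eta$, with probability tending to one,*

$$\|b_0-\beta\|+\sup_{\mathcal X_\eta}\|\hat Q-Q\|+\max_i\sup_{\mathcal X_\eta}p^{-1/2}\|\hat\Theta_i-\Theta_i\|_F\le\delta_n .$$

**Proof of Lemma B.3.** There are $O(\tau^{-q})$ cubes, all inside $\mathcal X$ for large $n$. Divide the Gram matrix of each regression by $N\tau^q$. Its stationary mean has eigenvalues in $[c,C]$. By Lemma B.1(ii), the mean squared deviations from these means sum over the cubes to $O(n^{-1}\tau^{-2q})=O(n^{-1/2})$. So all these matrices have bounded inverses with probability tending to one, and $\hat Q-Q=O_P(\tau+n^{-1/4})$ uniformly.

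On a cube, each entry of $G(x^\top\beta)$ is affine up to an error $C\tau^{1+\kappa}$. This contributes $O(\tau^\kappa)$ to each entry of $\hat\Theta_i-\Theta_i$.

By A2, the normalised cross-product of errors and regressors has mean squared Frobenius norm at most $Cp/(n\tau^q)$. Summing over the cubes, the noise contributes $O_P(n^{-1}\tau^{-2q-2})=O_P(n^{-1/4})$ to $\sup p^{-1}\|\hat\Theta_i-\Theta_i\|_F^2$. The last two terms in the lemma are therefore $O_P(\tau^\kappa)$.

It follows that (2.1) is within $O_P(\tau^\kappa)$ of

$$\beta\beta^\top\,p^{-1}\int_{\mathcal X_\eta}\|\dot G(x^\top\beta)\|_F^2\,dx .$$

The scalar factor is at least $c(c_0-C\eta)$. Eigenvector perturbation and $\beta_1\ge c_0$ give $\|b_0-\beta\|=O_P(\tau^\kappa)$. Finally, $\tau^\kappa=o(\delta_n)$. ∎

Now consider one update. Let $\mathcal E$ be the event that the bound of Lemma B.3 holds and $\|b-\beta\|\le\delta_n$. It is determined by the earlier blocks. All bounds below are on $\mathcal E$, and all expectations include its indicator.

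On $\mathcal C_j$ write $\xi_t=(x+uhb,x')$. Let $\mu_j$ be the measure $f(x)f(x'|x)\,dx\,du\,dx'$ on $\mathcal S_j\times[0,1)\times\mathcal X$. In these coordinates the stationary density of $\xi_t$ is $h\{f(x)f(x'|x)+O(h)\}$.

Put $\Gamma_j=\int\psi\psi^\top d\mu_j$, and let $P_j$ be the projection in $L^2(\mu_j)$ on the components of $\psi$. The matrix $\Gamma_j$ is $\tilde\Gamma_j$ with $Q$ in place of $\hat Q$. Hence

$$\det\Gamma_j\ge c\eta^K,\qquad \det\tilde\Gamma_j/\det\Gamma_j=1+O(\delta_n).$$

The next lemma is the reason for the determinant weights. It allows sample residuals to be replaced by population residuals, although the cells contain few observations.

**Lemma B.4.** *Let $y_{jk}$ and $y'_{jk}$ be uniformly bounded functions of $(x,u,x')$ that are fixed under $E_0$. Let $\perp$ denote the sample residual on $\psi$ within a cell. Then*

$$\frac1{Np}\sum_{j,k}\frac{\det\hat\Gamma_j}{\det\tilde\Gamma_j}\sum_{t\sim j}y_{jk}^\perp(\xi_t)\,y'_{jk}(\xi_t)=\frac hp\sum_{j,k}\frac{\det\Gamma_j}{\det\tilde\Gamma_j}\int(y_{jk}-P_jy_{jk})\,y'_{jk}\,d\mu_j+O_P(n^{-1/2}).$$

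**Proof of Lemma B.4.** For $K+1$ points, let $[y]$ be the determinant whose rows are the values of $(\psi^\top,y)$ at those points. Let $\mu$ be a finite measure, with projection $P_\mu$ on the components of $\psi$. Andréief's (1886) identity and the Schur complement formula give

$$\frac1{(K+1)!}\int[y][y']\,d\mu^{K+1}=\det\int\binom\psi y\binom\psi{y'}^{\!\top}d\mu=\det\Big(\int\psi\psi^\top d\mu\Big)\int(y-P_\mu y)\,y'\,d\mu. \tag{B.1}$$

All three expressions vanish if $\int\psi\psi^\top d\mu$ is singular.

Apply (B.1) to counting measure on each cell. The left side of the lemma becomes $N^{-1}(Nh)^{-K}\sum_S\phi(\xi_S)$, where

$$\phi=(p\det\tilde\Gamma_j)^{-1}\sum_k[y_{jk}][y'_{jk}]$$

if all $K+1$ points lie in $\mathcal C_j$, and $\phi=0$ if they share no cell. This kernel is symmetric and bounded. By Lemma B.1(iii), replacing the sum by $\binom N{K+1}\bar\phi$ changes the left side by $O_P(n^{-1/2})$. Also

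$$\bar\phi=h^{K+1}\sum_j\Big\{\int\phi\,d\mu_j^{K+1}+O(h)\Big\}.$$

Applying (B.1) to each $\mu_j$ gives the stated main term, with a further error $O(1/n)$. ∎

Write $\beta=\gamma b+B\theta$, where $\gamma=(1-\|\theta\|^2)^{1/2}$, and put $W=(Np)^{-1}\sum_ta_t^\top\epsilon_t$.

**Lemma B.5.** *Under A1–A4 and for small $\eta$, $\hat V\succeq cI$ with probability tending to one, $W=O_P\{(np)^{-1/2}\}$, and*

$$\hat V(\hat\theta-\theta)=W+O_P(n^{-s-1/2})+\|\theta\|\,O_P(\delta_n^\kappa).$$

**Proof of Lemma B.5.** **(a) The weights.** Let $y_t$ be an entry of $J_t$, and put $\hat c_j=(Nh)^{-1}\sum_{t\sim j}\psi_ty_t$. The corresponding entry of $a_t$ is

$$\{\det(\hat\Gamma_j)\,y_t-\psi_t^\top\operatorname{adj}(\hat\Gamma_j)\,\hat c_j\}/\det\tilde\Gamma_j. \tag{B.2}$$

It is bounded by $C\{N_j/(Nh)\}^K$. For an array with rows $a_{kt}$, define

$$\|a\|_4^4=(Np)^{-1}\sum_{k,t}E\|a_{kt}\|^4 .$$

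Lemma B.1(i) gives $\|a\|_4\le C$.

Let $a'$ be any array determined by the factors and by the errors before the block. By A2, the terms $a'_{kt}\epsilon_{kt}$ are orthogonal. The Cauchy–Schwarz inequality then gives

$$E\Big\|\frac1{Np}\sum_ta_t'^\top\epsilon_t\Big\|^2\le\frac{C\|a'\|_4^2}{Np}. \tag{B.3}$$

This proves the bound on $W$.

**(b) Orthogonality.** For a unit vector $w\perp b$, let $y_{jk}=(\hat A_jD)_k\,x^\top w$, where $D=(1,x'^\top)^\top$. This function does not involve $u$, and $\mu_j$ is a product of a measure in $u$ and a measure in $(x,x')$. The residual of $y_{jk}$ on $D$ alone is therefore orthogonal to every function $\nu(u)^\top D$. These functions include the components of $\psi$. Hence

$$y_{jk}-P_jy_{jk}=\big(\hat A_j\{x^\top w\,I_d-M_w(\mathcal S_j)\}D\big)_k,\qquad \int(y_{jk}-P_jy_{jk})\,\nu(u)^\top D\,d\mu_j=0 \tag{B.4}$$

for every bounded $\nu$.

**(c) The matrix $\hat V$.** For $t\sim j$ and every $z$ between $\gamma X_{t-1}^\top b$ and $Z_t$, Lemma B.3 and A3 give

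$$p^{-1/2}\|\hat A_j-\dot G(z)\|_F\le C\delta_n^\kappa. \tag{B.5}$$

For large $n$, the cells cover $\mathcal X$ except for a set of volume at most $C\eta$. So A4 implies

$$hp^{-1}\sum_j\|\hat A_j\|_F^2\ge c(c_0-C\eta)-o(1).$$

Apply Lemma B.4 to the entries of $\hat V$, and use (B.4) and Lemma B.2(i). This gives $\hat V\succeq cI$ with probability tending to one.

**(d) The expansion.** We have $Z_t=\gamma X_{t-1}^\top b+X_{t-1}^\top B\theta$. By Taylor's theorem and (B.5), for $t\sim j$,

$$Y_t=\Xi_j\psi_t+h^sR_j(u_t)D_t+J_t\theta+e_t+\epsilon_t .$$

The first two terms are the Taylor polynomial and remainder of $G\{\gamma h(j+u)\}D_t$ about $u=0$. The entries of $R_j$ are uniformly bounded, and $\|e_t\|\le C\sqrt p\,\delta_n^\kappa\|\theta\|$.

Insert this expansion in (2.2). The polynomial term contributes zero, because the entries of $a_t$ are orthogonal to $\psi_t$ within each cell. For the remainder term, the main term in Lemma B.4 vanishes by (B.4), so its contribution is $O_P(h^sn^{-1/2})$. By (a), the contribution of $e_t$ is $\|\theta\|O_P(\delta_n^\kappa)$. ∎

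**Proof of Theorem 1(I).** We have $\|b+B\hat\theta-\beta\|\le\|\hat\theta-\theta\|+\|\theta\|^2$, and normalisation at most doubles this distance. By Lemma B.5, the error after an update is

$$O_P(r_n)+\|b-\beta\|\,O_P(\delta_n^\kappa).$$

This is $o_P(\delta_n)$, so by induction $P(\mathcal E)\to1$ at every update. After $\ell$ or more updates the error is $O_P(r_n+\delta_n^{\kappa\ell})$, and $\delta_n^{\kappa\ell}\le n^{-s-1}$. ∎

**Proof of Theorem 1(II).** Consider the last update. There $\|\theta\|=O_P(r_n)$, and $Nh\ge\lambda/3$ for large $n$. In this proof $C$ depends on neither $\eta$ nor $\lambda$, and $C_\eta$ does not depend on $\lambda$.

Let $\bar a_t$ be $J_t-P_jJ_t$ on cell $j$, and zero outside the cells. Its entries are given by (B.2), with $\hat\Gamma_j$ and $\tilde\Gamma_j$ replaced by $\Gamma_j$ and $\hat c_j$ replaced by $\int\psi y\,d\mu_j$.

By Lemma B.1(ii), the deviations of $\hat\Gamma_j$ and $\hat c_j$ from these integrals have mean square at most $C/\lambda+o(1)$. They are also bounded by $C\{1+N_j/(Nh)\}$, whose moments are bounded uniformly in $\lambda$. Since the numerator of (B.2) is a polynomial, the Cauchy–Schwarz inequality gives

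$$\|a-\bar a\|_4^4\le C_\eta\lambda^{-1/2}+o(1).$$

The entries of $\bar a_t$ and $H_tB$ are bounded by $C$. Except with probability $C\sqrt\eta$, the point $X_{t-1}$ lies both in a cell and in $\mathcal X_{\sqrt\eta}$. By (B.4), (B.5) and Lemma B.2(ii),

$$\|\bar a-HB\|_4^4\le C\sqrt\eta+o(1).$$

Thus $\sigma=\|a-HB\|_4+\sqrt\eta$ is as small as we wish if $\eta$ is small, then $\lambda$ is large, and then $n$ is large. By (B.3), and since the last block omits only $O(\eta n)$ periods,

$$E\|W-B^\top U_n\|^2\le C\sigma^2/(np).$$

In $\hat V$, replacing $J_t$ by $\dot G(Z_t)D_tX_{t-1}^\top B$ costs $o_P(1)$. Replacing $a_t$ by $H_tB$ then costs at most $C\sigma$ in expectation. The resulting matrix is $B^\top VB+o_P(1)$, by Lemma B.1(ii) and the projection property of $H_t$.

Finally, we have

$$\hat\beta-\beta=B(\hat\theta-\theta)+O_P(r_n^2),\qquad B(B^\top VB)^{-1}B^\top=V^++O(\|\theta\|),\qquad E\|U_n\|^2\le C/(np).$$

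Combine these with Lemma B.5 and Markov's inequality, taking $\sigma$ small in terms of $\varepsilon$. This proves (II). ∎

### Appendix C: Proof of Theorem 2

We first construct a prior on $\mathcal N$. We may assume that $\varepsilon$ is small.

By the Arzelà–Ascoli theorem, the set of $\mathbb R^d$-valued functions satisfying A3 with constant $L/2$ has a finite $\varepsilon/2$-net $\{g_i\}$ in $C^1$, contained in that set. Its size does not depend on $p$. Replace each row of $G^0$ by a nearest $g_i^\top$. Let $i(k)$ be the type assigned to row $k$, and $p_i$ the number of rows of type $i$. From now on $V$, $H_t$, $M_w$ and $Z_t$ refer to this matrix and to $\beta^0$.

Fix a unit vector $e\perp\beta^0$ and put $\beta_\theta=(1-\theta^2)^{1/2}\beta^0+\theta e$. Choose smooth functions $\nu_i$ that approximate $M_e^\top\dot g_i$ in mean square under the law of $Z_t$. Their supremum norms can be bounded independently of the accuracy of the approximation.

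Let $\chi$ be a smooth function supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. In this appendix and the next, $h=c_2/n$. For vectors $\zeta_{jl}\in[-1,1]^d$, define

$$\varphi_\zeta(z)=c_1h^s\sum_{|j|\le R/h+1}\chi(z/h-j)\sum_{l=0}^n2^{-l}(z/h-j)^l\,\zeta_{jl}.$$

For $r\le\lceil s\rceil$, the $r$th derivative of $\varphi_\zeta$ is bounded by $Cc_1h^{s-r}$. For a small $c_1$, it therefore satisfies A3 with constant $L/4$.

Under the prior, the index is $\beta_\theta$, and every row of type $i$ is

$$(g_i-\theta\nu_i+\varphi_{\zeta_i})^\top .$$

The variable $\theta/\Delta$ and all coordinates of all $\zeta_i$ are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The scale $\Delta\to0$ is chosen later. For large $n$ the prior is supported on $\mathcal N$.

The vector of $n$ noiseless returns of type $i$ has the form

$$y_i=y_i^0(\theta)+\Psi_\theta\zeta_i,\qquad (\Psi_\theta\zeta)_t=\varphi_\zeta(X_{t-1}^\top\beta_\theta)^\top D_t .$$

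Dots on $y_i$, $y_i^0$ and $\Psi_\theta$ denote derivatives in $\theta$. For large $n$ the entries of $\dot y_i^0$ are bounded by $C$, and the rows of $\dot\Psi_\theta$ have $\ell^1$ norm at most $Ch^{s-1}$. Uniformly over the prior,

$$\dot y_{it}=\dot g_i(Z_t)^\top D_t\,X_{t-1}^\top e-\nu_i(Z_t)^\top D_t+o(1).$$

Given $\delta>0$, we can therefore choose the $\nu_i$ so that the event

$$\mathcal A_1=\Big\{\sup_{\theta,\zeta}\sum_ip_i\|\dot y_i\|^2\le np\,(e^\top Ve+\delta)\Big\}$$

has probability tending to one, uniformly in $p$. This follows from the law of large numbers for each of the finitely many types.

The next lemma bounds the change in $\zeta$ needed to reproduce a prescribed change in the returns. Write $E_\theta$ for the prior mean over $\theta$.

**Lemma C.1.** *Let $c_2$ be small and $\Delta\le h$. There is an event $\mathcal A_2$, determined by the factors and of probability at least $1/2$, on which the following holds. For almost every $\theta$, the matrix $\Psi_\theta$ has a right inverse $T_\theta$ such that*

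$$\|T_\theta A\|_F^2\le\Lambda_\theta\max_t\|A_{t\cdot}\|^2$$

*for every matrix $A$ with $n$ rows, and $E_\theta\Lambda_\theta\le Cn^{2s+1}$.*

**Proof of Lemma C.1.** Put $u_t=X_{t-1}^\top\beta_\theta/h$ and $S_j=\{t:|u_t-j|\le1\}$. Let $\mathcal A_0$ be the event that

$$|(X_t-X_{t-1})^\top\beta^0|>(2+4R)h\quad\text{for all }t\le n.$$

Its complement has probability at most $Cnh$, which is at most $1/4$ for small $c_2$. On $\mathcal A_0$, no $S_j$ contains two consecutive periods, for any $|\theta|\le h$.

**(a) Construction.** Fix $\theta$ and $t$. Let $j=j(t)$ be the integer nearest to $u_t$, and write $x_r=u_r-j$ for $r\in S_j$.

Start with the matrix polynomial $F(x)=I_d$, and go through $r\in S_j\setminus\{t\}$ in increasing order. At step $r$, let $\Pi_r$ be the orthogonal projector on a line containing $F(x_r)^\top D_r$, and replace $F(x)$ by

$$F(x)\{I_d-\Pi_r+(x-x_r)\Pi_r\}.$$

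This step makes $D_r^\top F(x_r)=0$ and preserves the earlier conditions. The final polynomial has degree less than $n$ and satisfies

$$D_r^\top F(x_r)=0\quad(r\in S_j\setminus\{t\}),\qquad \det F(x)=\prod_{r\in S_j\setminus\{t\}}(x-x_r). \tag{C.1}$$

It depends only on the pairs $(x_r,D_r)$ with $r\ne t$. The norm $\sum_l2^l\|F_l\|$ on the coefficients is submultiplicative, and it is at most 3 for each factor.

Almost surely $F(x_t)$ is invertible, so $v=F(x_t)^\top D_t\ne0$. Set $\zeta_{jl}=c_1^{-1}h^{-s}2^lF_lv/\|v\|^2$ for this $j$, and set all other coordinates to zero. By (C.1) and $\chi(x_t)=1$, the vector $\Psi_\theta\zeta$ is the $t$th unit vector. We take this $\zeta$ as the column $T_t$ of $T_\theta$. Then

$$\|T_t\|\le c_1^{-1}h^{-s}\,3^{|S_j|}\,\|F(x_t)^\top D_t\|^{-1}. \tag{C.2}$$

Columns with different $j(t)$ have disjoint supports. By the Cauchy–Schwarz inequality, the first bound in the lemma holds with

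$$\Lambda_\theta=\sum_t|S_{j(t)}|\,\|T_t\|^2 .$$

**(b) A negative moment.** Write $D=(1,x^\top)^\top$. The map $x\mapsto D/\|D\|$ carries the measure $\|D\|^{-d}dx$ to surface measure on a hemisphere. For an invertible $d\times d$ matrix $F$, polar coordinates give

$$\int_{\mathbb R^q}\|F^\top D\|^{-d}dx=\frac d2\operatorname{vol}\{y:\|F^\top y\|\le1\}=\frac{C_d}{|\det F|}.$$

By Hölder's inequality,

$$\int_{\mathcal X}\|F^\top D\|^{-2}dx\le C|\det F|^{-2/d}. \tag{C.3}$$

**(c) Summation.** Fix $j$ and a set $S\ni t$ with no two consecutive elements. The vector $(X_{r-1},X_r)_{r\in S}$ involves $2|S|$ distinct times, so its density is at most $C_0^{2|S|}$.

Integrate first over $X_t$, using (C.1) and (C.3), and then over the other variables. This gives

$$E\big[\|F(x_t)^\top D_t\|^{-2};\,S_j=S,\ j(t)=j\big]\le(Ch)^{|S|}\int_{[-1,1]^S}\prod_{r\ne t}|x_t-x_r|^{-2/d}\prod_{r\in S}dx_r\le(C'h)^{|S|}.$$

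The last step uses $d\ge3$. There are $O(1/h)$ values of $j$, so (C.2) yields

$$E[\Lambda_\theta;\mathcal A_0]\le Ch^{-2s-1}\sum_{r\ge1}\binom nr r^2(9C'h)^r\le Cn^{2s+1}.$$

Integrate over $\theta$ and apply Markov's inequality, discarding a further event of probability at most $1/4$. ∎

**Lemma C.2.** *Let the errors be independent $N(0,1)$, and let $n$ be large. For every estimator $\tilde\theta$ and every $\alpha\in[0,1]$, the Bayes risk given the factors satisfies*

$$E\{(\tilde\theta-\theta)^2\mid X\}\ge\big\{\pi^2\Delta^{-2}+(1-\alpha)^2np\,(e^\top Ve+\delta)+C_1\alpha^2n^{2s+1}\big\}^{-1} \tag{C.4}$$

*on $\mathcal A_1\cap\mathcal A_2$, provided $\Delta\le h$. The constant $C_1$ does not depend on $\delta$ or $\Delta$. For $\alpha=0$, the bound holds on $\mathcal A_1$ without the restriction $\Delta\le h$. For $\alpha=1$ and $\Delta\le h$, it holds on $\mathcal A_2$ for every error law satisfying A2.*

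**Proof of Lemma C.2.** Given the factors, $Y_{kt}=y_{i(k),t}+\epsilon_{kt}$ is a $C^1$ function of $(\theta,\zeta,\epsilon)$. Consider the differential operator

$$\mathcal D=\partial_\theta-\alpha\sum_i(T_\theta\dot y_i)^\top\nabla_{\zeta_i}-(1-\alpha)\sum_{k,t}\dot y_{i(k),t}\,\partial_{\epsilon_{kt}} .$$

Since $\Psi_\theta T_\theta=I$, we have $\mathcal DY=0$. Also $\mathcal D\theta=1$.

Let $\omega(x)=-\pi\tan(\pi x/2)$ be the score of the prior density, applied coordinatewise to vectors. For a smooth compactly supported function $\phi$, integration by parts in each variable gives

$$1=E\,\mathcal D\{\theta-\phi(Y)\}=E[\{\phi(Y)-\theta\}\,\Omega], \tag{C.5}$$

where

$$\Omega=\frac{\omega(\theta/\Delta)}\Delta-\alpha\sum_i\Omega_i+(1-\alpha)\sum_{k,t}\dot y_{i(k),t}\,\epsilon_{kt},\qquad \Omega_i=(T_\theta\dot y_i)^\top\omega(\zeta_i)+\operatorname{tr}(T_\theta\dot\Psi_\theta).$$

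There are no boundary terms, because the prior density vanishes at $\pm1$. No derivative of $T_\theta$ is needed.

Each $\Omega_i$ is centred given $\theta$, and the last term of $\Omega$ is centred given $(\theta,\zeta)$. The three terms of $\Omega$ are therefore orthogonal. The first has second moment $\pi^2/\Delta^2$. On $\mathcal A_1$, the last has second moment at most $(1-\alpha)^2np(e^\top Ve+\delta)$.

For the middle term, put $w=T_\theta\dot y_i^0$ and $A=T_\theta\dot\Psi_\theta$. Then

$$\Omega_i=\sum_aw_a\,\omega(\zeta_{ia})+\sum_{a,b}A_{ab}\{\omega(\zeta_{ia})\zeta_{ib}+1_{a=b}\}.$$

The variables in braces are centred and have bounded variance. Two of them are uncorrelated unless they have the same unordered pair $\{a,b\}$. Hence, by Lemma C.1,

$$E(\Omega_i^2\mid\theta)\le C(\|w\|^2+\|A\|_F^2)\le C\Lambda_\theta .$$

There are boundedly many types, so on $\mathcal A_2$ the middle term has second moment at most $C_1\alpha^2n^{2s+1}$.

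The Cauchy–Schwarz inequality in (C.5) gives (C.4) for $\tilde\theta=\phi(Y)$. Such functions are dense in $L^2$ of the law of $Y$, so (C.4) holds for all estimators. When $\alpha=0$, the matrix $T_\theta$ is not used. When $\alpha=1$, we may condition on the errors throughout. ∎

**Proof of Theorem 2.** Let $\tilde\theta$ be $e^\top\tilde\beta$ truncated to $[-\Delta,\Delta]$. Then

$$|\tilde\theta-\theta|\le\min(\|\tilde\beta-\beta_\theta\|,\,2\Delta).$$

A Bayes risk of at least $c\Delta^2$ therefore implies $\sup_{\mathcal N}P(\|\tilde\beta-\beta\|\ge c'\Delta)\ge c'$.

Lemma C.2 with $\alpha=1$ and $\Delta=n^{-s-1/2}$ gives such a risk and proves (I). With $\alpha=0$ and $\Delta=(np)^{-1/2}$, it gives the same conclusion at the scale $(np)^{-1/2}$. The larger of the two scales is at least $r_n/2$, which proves (II). ∎

### Appendix D: Proof of Theorem 3

**(I)** Apply Theorem 1(II) with $\varepsilon=1/i$, for $i=1,2,\dots$. Since $p=o(n^{2s})$, there are increasing integers $n_i$ such that the $i$th choice of $(\eta,\lambda)$ gives

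$$P\{\sqrt{np}\,\|\hat\beta-\beta-V^+U_n\|>2/i\}\le1/i\qquad\text{for all }n\ge n_i.$$

Use the $i$th choice when $n_i\le n<n_{i+1}$. Then

$$\sqrt{np}\,(\hat\beta-\beta)=V^+\sqrt{np}\,U_n+o_P(1).$$

Given the factors, $\sqrt{np}\,U_n$ is centred Gaussian with covariance $(np)^{-1}\sum_tH_t^\top H_t$. By the argument of Lemma B.1(ii), this covariance is $V+o_P(1)$. Efficiency follows.

**(II)** Suppose that $\tilde\beta$ is efficient on $\mathcal N$. Then $\sqrt{np}\,(\tilde\beta-\beta)$ is asymptotically uniformly tight, so $p/n^{2s}$ is bounded by Theorem 2(I). Use the prior of Appendix C, and pass to a subsequence along which

$$p/n^{2s}\to\varsigma\in(0,\infty),\qquad e^\top Ve\to v\in(0,\infty).$$

Take $\Delta=A(np)^{-1/2}$ with $A$ fixed. Then $\Delta\le h$ for large $n$.

Put $w=Ve/(e^\top Ve)$. Since $V\beta^0=0$, we have $w^\top\beta_\theta=\theta$, and $w^\top V^+w=1/(e^\top Ve)$. Let $\tilde\theta$ be $w^\top\tilde\beta$ truncated to $[-\Delta,\Delta]$. Then

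$$np(\tilde\theta-\theta)^2\le\min\big[np\{w^\top(\tilde\beta-\beta_\theta)\}^2,\ 4A^2\big].$$

By Lemma B.2(iii), the efficient covariance matrix is $V^++o(1)$ uniformly on the support of the prior. Efficiency therefore implies, for every $A$ and $\delta$,

$$\limsup np\,E(\tilde\theta-\theta)^2\le1/v. \tag{D.1}$$

Now apply (C.4) with $\alpha=0$ on $\mathcal A_1\setminus\mathcal A_2$, and with the best $\alpha$ on $\mathcal A_1\cap\mathcal A_2$. Note that

$$\min_\alpha\{(1-\alpha)^2v+\alpha^2C_1/\varsigma\}=(1/v+\varsigma/C_1)^{-1}.$$

We have $P(\mathcal A_1)\to1$ and $P(\mathcal A_2)\ge1/2$. For $A$ large and $\delta$ small, it follows that

$$\liminf np\,E(\tilde\theta-\theta)^2\ge\frac1v+\frac\varsigma{4C_1}.$$

This contradicts (D.1). ∎
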